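# What does a larger group buy in reinforcement learning for reasoning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods with binary rewards sample $M$ answers to a question and weight them using the number that are correct. We find the exact exponential rate at which answers can be traded for questions on a task with $k$ parts, where a coin flip is right half of the time. When updates are observed with a little noise and $k\ll M\ll k^2/\log k$, the best weights, model, and optimizer together need $\exp\big((\pi^2/4+o(1))\,k^2/M\big)$ questions. This rate is attained by maximizing the probability that a majority of the group is correct. REINFORCE, rejection sampling, pass@$m$ training, and GRPO need $\Omega(4^k)$ questions at every group size.

## 1 Introduction

Davis and Recht (2025) observed that the standard methods for fine-tuning a language model on binary rewards share one form. Each draws a group of $M$ answers to a question. It then weights every answer according to its own reward and the number of other answers that are correct. Every such rule performs stochastic gradient ascent on a polynomial transform $h$ of the probability of a correct answer. As $M$ grows, the transform for rejection sampling approaches $\log t$ and the one for GRPO approaches $\arcsin\sqrt t$, up to normalization.

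For these rules, a larger group only refines the approximation to a fixed objective. But every polynomial of degree at most $M$ is the objective of some rule, so a larger group also makes new objectives available. This note asks what they are worth. *If the weights are chosen as well as possible, how many questions can we save by sampling more answers to each?*

We answer this for a task in which every question has $k$ yes-or-no parts and the model may answer any one of them. For learners that see their updates through noise, we find the following.

1. The logarithm of the number of questions needed is asymptotic to $\pi^2k^2/(4M)$. The lower bound covers all models, all optimizers, and weights that change during training.
2. A rule with a single nonzero weight attains this rate. Its objective is the probability that most answers in the group are correct.
3. The popular rules need exponentially many questions however large the group is.

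Earlier analyses give the group size other roles. It controls the variance of the update (Zhou et al., 2026), the order at which a likelihood objective is truncated (Tajwar et al., 2026; Zheng, 2026), and, together with the weights, the margin that keeps a question from being lost (He et al., 2026). Mousavi-Hosseini and Erdogdu (2026) prove exponential lower bounds when the base model is almost never correct, whereas here correct answers are plentiful. Closest in spirit is Joshi et al. (2024), who show that the loss can change the complexity of supervised learning from gradients. None of these works gives a rate of exchange between answers and questions that is optimal over all weights.

Sections 2 and 3 set up the problem and state the result. Section 4 reduces the lower bounds to a calculation about a single question. The next three sections treat arbitrary weights, the popular rules, and the majority rule.

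## 2 Background: weights, objectives, and noisy updates

Algorithm 1 of Davis and Recht draws a question $x$ and independent answers $y_1,\dots,y_M$ from a model $\pi_\theta(\cdot\mid x)$. Let $R_i\in\{0,1\}$ indicate that $y_i$ is correct, and let $S_i=\sum_{l\ne i}R_l$. The parameters move along

$$
g=\frac1M\sum_{i=1}^M Z_i\,\nabla_\theta\log\pi_\theta(y_i\mid x),\qquad Z_i=(1-R_i)a_{S_i}+R_ib_{S_i}. \tag{2.1}
$$

If $p$ is the probability of a correct answer to $x$, they show that

$$
\mathbb E[g\mid x]=h'(p)\nabla_\theta p,\qquad h'(t)=\sum_{s=0}^{M-1}(b_s-a_s)\binom{M-1}{s}t^s(1-t)^{M-1-s}. \tag{2.2}
$$

A lower bound for all models and optimizers needs some limit on precision. Otherwise a model can use its gradient to copy the data into its parameters, after which any algorithm can be run (Abbe and Sandon, 2020; Abbe et al., 2021). We follow the usual practice of adding noise.

Fix $\tau\in(0,1]$, as small as you like. A *learner* repeats the following round $T$ times and then outputs any policy.

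1. Using what it has seen so far, it picks a model whose scores $\nabla_\theta\log\pi_\theta$ have norm at most one, a group size, and weights with $|a_s|,|b_s|\le1$.
2. A fresh question and a group of answers are drawn, and $g$ is computed from (2.1).
3. The learner sees only $g+\xi$, where $\xi\sim N(0,\tau^2I)$.

The unit bounds fix a scale. If weights are bounded by $A$ and scores by $L$, then rescaling and averaging $B$ rounds gives the ordinary minibatch gradient with an error of $\tau AL/\sqrt B$ per coordinate. So any precision is allowed, provided the batch is large enough. The learner may process these gradients however it likes, and the number of parameters is unrestricted.

Throughout, $c$ and $C$ denote positive constants that depend at most on $\tau$.

## 3 A task with many correct answers

Let $k\ge2$ and $d\ge3k$. The verifier holds a uniformly random secret $w\in\{\pm1\}^d$. For $z\subseteq[d]$, write $w^z=\prod_{l\in z}w_l$.

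A question is a list $x=(x_1,\dots,x_k)$ of subsets of $[d]$, which we call its parts. To generate one, draw an index $\ell\in[d]$ and the sets $x_2,\dots,x_k$ independently and uniformly, and put

$$
x_1=x_2\,\triangle\cdots\triangle\,x_k\,\triangle\,\{\ell\}.
$$

The index $\ell$ can be read off from the question. An answer is any string ending in a claim $(j,v)\in[k]\times\{\pm1\}$. It is correct if $v=w^{x_j}$. All other strings are wrong.

This is the familiar way of sharing a secret bit among $k$ parties. Any $k-1$ parts ask for independent random parities, which are hard to learn from averages (Kearns, 1998). The truths of all $k$ parts multiply to $w_\ell$.

A learner *succeeds* if the accuracy of its final policy on a fresh question, averaged over the secret and the training run, is at least $2/3$. Let $T(M)$ be the fewest questions with which some learner succeeds using groups of size at most $M$.

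**Theorem.**

1. *For every $M\ge2k$,*
$$
T(M)\ \ge\ cM^{-4}\exp\Big(\frac{\pi^2k^2}{4M}-\frac{Ck^3}{M^2}\Big).
$$

2. *Let $k\equiv1\pmod 4$, and let $M\ge20k$ be odd. Take $b_{(M-1)/2}=1$ and all other weights zero. A learner with these weights succeeds using*
$$
T\ \le\ C(dkM)^2\log d\cdot\exp\Big(\frac{\pi^2k^2}{4M}+\frac{Ck^3}{M^2}\Big)
$$
*questions. Without noise, $T$ steps of Algorithm 1 with these weights and a constant step size bring the model of Section 7 to accuracy at least $1-1/k$, with probability at least $0.99$.*

3. *A successful learner that uses the weights of REINFORCE (with or without a leave-one-out baseline), rejection sampling, pass@$m$, or GRPO, rescaled to lie in $[-1,1]$, needs at least $c\,4^k$ questions. This holds whatever group sizes it uses.*

For $k\equiv1\pmod4$ and $M>20k$, the first two parts give

$$
\log T(M)=\frac{\pi^2k^2}{4M}+O\Big(\frac{k^3}{M^2}+\log(dM)\Big).
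$$

Taking $d=3k$ yields the rate in the abstract. Since $T(M)$ is nonincreasing, it also shows that polynomially many questions suffice if and only if $M=\Omega(k^2/\log k)$.

## 4 What can an update reveal?

Fix the learner's choices in one round, and fix a question $x$. For $f\in\{\pm1\}^k$, imagine a verifier that accepts the claim $(j,v)$ when $v=f_j$. Let $m_r(x,f)=\mathbb E[g^{\otimes r}]$ be the $r$th moment tensor of the update under that verifier. Its Fourier coefficients are

$$
\widehat m_r(x,A)=\mathbb E_f\Big[m_r(x,f)\prod_{j\in A}f_j\Big],\qquad A\subseteq[k],
$$

where $f$ is uniform. Tensor norms are Euclidean, so $\|m_r\|\le1$.

We claim that only the top coefficient matters. Suppose that $\|\widehat m_r(x,[k])\|\le\delta_r$ for every $r\ge1$, every question, and every choice open to the learner. Then success requires

$$
T\ \ge\ c\,\Big(4^{-k}+\sum_{r\ge1}\frac{(2/\tau^2)^r}{r!}\,\delta_r^2\Big)^{-1}. \tag{4.1}
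$$

The proof starts with a standard comparison of Gaussian mixtures by their moments (see Cai and Low, 2011). Let $U,V$ be random vectors in the unit ball, and put $\Delta_r=\mathbb EV^{\otimes r}-\mathbb EU^{\otimes r}$. Then

$$
\mathrm{KL}(U+\xi\,\|\,V+\xi)\le C\sum_{r\ge1}\frac{(2/\tau^2)^r}{r!}\|\Delta_r\|^2. \tag{4.2}
$$

To verify this, set $\bar v=\mathbb EV$ and let $L_u$ be the density of $N(u,\tau^2I)$ with respect to $N(\bar v,\tau^2I)$. Under the latter measure, $\int L_uL_{u'}=\exp(\langle u-\bar v,u'-\bar v\rangle/\tau^2)$. Jensen's inequality gives $\mathbb EL_V\ge e^{-1/(2\tau^2)}$ pointwise. Since KL is at most the $\chi^2$ divergence, the left side of (4.2) is at most

$$
C\int(\mathbb EL_U-\mathbb EL_V)^2
=C\sum_{n\ge1}\frac{\tau^{-2n}}{n!}\big\|\mathbb E(U-\bar v)^{\otimes n}-\mathbb E(V-\bar v)^{\otimes n}\big\|^2.
$$

The $n$th squared norm is at most $\big(\sum_r\binom nr\|\Delta_r\|\big)^2\le2^n\sum_r\binom nr\|\Delta_r\|^2$. Summing over $n$ gives (4.2).

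Now let $V$ be the update under the true verifier. Let $U$ be the update under a reference verifier that draws a new uniform $f$ for each question. Write $x_A$ for the symmetric difference of the sets $x_j$ with $j\in A$. Fourier expansion gives

$$
\Delta_r=\mathbb E_x\big[w_\ell\,\widehat m_r(x,[k])\big]+\sum_{\emptyset\ne A\ne[k]}\mathbb E_x\big[w^{x_A}\,\widehat m_r(x,A)\big].
$$

The first term has norm at most $\delta_r$. In each of the others, $x_A$ is a uniform subset of $[d]$. The functions $w\mapsto w^z$ are orthonormal, so

$$
\mathbb E_w\big\|\mathbb E_x[w^{x_A}\widehat m_r(x,A)]\big\|^2
=4^{-d}\sum_{z\subseteq[d]}\big\|\mathbb E[\widehat m_r(x,A)\mid x_A=z]\big\|^2
\le2^{-d}\,\mathbb E_x\|\widehat m_r(x,A)\|^2 .
$$

Cauchy–Schwarz over $A$ and Parseval's identity now give

$$
\mathbb E_w\|\Delta_r\|^2\le2\delta_r^2+2\cdot2^{k-d}\le 2\delta_r^2+2\cdot4^{-k}.
$$

Let $\mathbb P_w$ and $\mathbb P_0$ be the laws of the learner's observations and output under the true and reference verifiers. The chain rule writes $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)$ as a sum over rounds, with histories drawn from $\mathbb P_0$. These histories do not depend on $w$, so we may average over $w$ inside each round. Hence

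$$
\mathbb E_w\,\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le CT\Big(4^{-k}+\sum_{r\ge1}\frac{(2/\tau^2)^r}{r!}\delta_r^2\Big).
$$

Under $\mathbb P_0$ the final policy is independent of $w$. A claim about a nonempty part is true for half of the secrets, so the average accuracy is at most $\frac12+k2^{-d}\le\frac{17}{32}$. Success therefore forces $\mathbb E_w\mathrm{TV}(\mathbb P_0,\mathbb P_w)\ge\frac18$. Pinsker's inequality gives $\mathbb E_w\mathrm{KL}\ge\frac1{32}$, which proves (4.1).

## 5 Arbitrary weights

The weights see the rest of the group only through a binomial count. We therefore need to know how well such a count can predict a parity. Let

$$
G(z)=\sum_{s=0}^NF(s)\binom Ns z^s(1-z)^{N-s},\qquad |F|\le1,\quad N\le M,
$$

and let $p:\{\pm1\}^n\to[0,1]$ be any affine function. We claim that, for $0<\kappa\le1$,

$$
\big|\mathbb E_f[f_1\cdots f_n\,G(p(f))]\big|\le\frac{CM}{\kappa}\,e^{M\kappa^2/2}\,\gamma^n,
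\qquad \gamma:=\sup_{t\ge0}\tfrac12\big|1-e^{-t(\kappa+\mathrm i)}\big|. \tag{5.1}
$$

The left side is a finite difference of high order, and we use the classical device of writing it as a contour integral (see Flajolet and Sedgewick, 1995). Take the rhombus with vertices

$$
-\tfrac1M,\qquad 1+\tfrac1M,\qquad \tfrac12\pm\mathrm i\kappa\big(\tfrac12+\tfrac1M\big).
$$

By Cauchy's formula, the expectation in (5.1) equals

$$
\frac1{2\pi\mathrm i}\oint G(z)W(z)\,dz,\qquad W(z)=\mathbb E_f\Big[\frac{f_1\cdots f_n}{z-p(f)}\Big].
$$

We have $|G(z)|\le(|z|+|1-z|)^M$. The function $|z|+|1-z|$ is convex, and at each vertex it is at most $(1+2/M)\sqrt{1+\kappa^2}$. Thus $|G|\le e^{2+M\kappa^2/2}$ on the contour.

Next we bound $W$. Conjugation and the substitution $(z,p)\mapsto(1-z,1-p)$ let us assume that $z$ lies on the upper left edge. Put $\zeta=\kappa+\mathrm i$. Along that edge $\operatorname{Re}(\zeta z)=-\kappa/M$, so

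$$
\frac1{p-z}=\zeta\int_0^\infty e^{t\zeta z}e^{-t\zeta p}\,dt\qquad\text{for all }p\ge0.
$$

Write $p(f)=p_0+\sum_j\lambda_j(1\pm f_j)/2$, choosing the signs so that $\lambda_j\ge0$. Then $p_0=\min p\ge0$. By independence,

$$
\big|\mathbb E_f[f_1\cdots f_n\,e^{-t\zeta p(f)}]\big|=e^{-t\kappa p_0}\prod_{j=1}^n\tfrac12\big|1-e^{-t\zeta\lambda_j}\big|\le\gamma^n .
$$

Integrating in $t$ gives $|W(z)|\le\sqrt2\,M\gamma^n/\kappa$. The contour has bounded length, so (5.1) follows. Note that the numbers $\lambda_j$ have dropped out. This is why no choice of model can help.

The constant $\pi$ enters through the bounds

$$
\tfrac12\le\gamma\le1,\qquad \gamma^2\le\exp(-\pi\kappa+C\kappa^2). \tag{5.2}
$$

The first pair is immediate from the definition. For the last bound, suppose first that $t\ge\pi$. Then $\frac12|1-e^{-t\zeta}|\le\frac12(1+e^{-\pi\kappa})=e^{-\pi\kappa/2}\cosh(\pi\kappa/2)$, which suffices. If instead $t=\pi-a$ with $a\in[0,\pi]$, then

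$$
\tfrac14|1-e^{-t\zeta}|^2=e^{-\pi\kappa}e^{\kappa a}\big(\cos^2(a/2)+\sinh^2(\kappa t/2)\big)\le e^{-\pi\kappa}\big(e^{\kappa^2}+C\kappa^2\big),
$$

because $\cos^2(a/2)\le e^{-a^2/4}$ and $\kappa a-a^2/4\le\kappa^2$.

We can now bound $\widehat m_r(x,[k])=\mathbb E[f_1\cdots f_k\,g^{\otimes r}]$, where $f$ is uniform and independent of the answers. By (2.1), $g^{\otimes r}$ is an average over tuples $(i_1,\dots,i_r)$ of $Z_{i_1}\cdots Z_{i_r}$ times a tensor product of scores. Fix a tuple. Condition on the answers $y_{i_1},\dots,y_{i_r}$ and on the bits $f_j$ of the parts they address. This leaves $n\ge k-r$ free bits.

The tensor product is now fixed and has norm at most one. The product of the weights is a function, bounded by one, of the number of correct answers in the rest of the group. Given $f$, that number is binomial. Its success probability $\sum_j\pi_\theta(\text{claim }(j,f_j)\mid x)$ is affine in the free bits. So (5.1) applies, and we may take

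$$
\delta_r=\frac{CM}{\kappa}\,e^{M\kappa^2/2}\,\gamma^{k-r}.
$$

Choose $\kappa=\pi k/(2M)$, which is at most one when $M\ge2k$. By (5.2),

$$
\sum_{r\ge1}\frac{(2/\tau^2)^r}{r!}\delta_r^2
\le CM^4e^{M\kappa^2-\pi\kappa k+C\kappa^2k}
\le CM^4\exp\Big(-\frac{\pi^2k^2}{4M}+\frac{Ck^3}{M^2}\Big).
$$

Since $\pi^2/8<\log4$, the term $4^{-k}$ in (4.1) obeys the same bound. This proves the first part of the theorem.

## 6 Rejection sampling and GRPO

The popular rules are built from events that are almost uncorrelated with parity. Call a product of factors of the form $R_l$ or $1-R_l$ a *conjunction*, and allow the empty product. For a function $Z$ of the rewards, let $\|Z\|_\wedge$ be the least sum of absolute coefficients in an expansion of $Z$ into conjunctions. This is a norm, and $\|ZZ'\|_\wedge\le\|Z\|_\wedge\|Z'\|_\wedge$.

Once the answers are fixed, each reward is either $0$ or $(1\pm f_j)/2$ for some $j$. A conjunction is then zero or the indicator of a subcube of $\{\pm1\}^k$. Its correlation with $f_1\cdots f_k$ is $\pm2^{-k}$ if the subcube is a single point, and zero otherwise.

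Suppose that $\|Z_i\|_\wedge\le4$ for all $i$. Expanding $g^{\otimes r}$ as before, we may take $\delta_r=4^r2^{-k}$, and (4.1) gives $T\ge c\,4^k$. It remains to check the bound on $\|Z_i\|_\wedge$ for each rule.

REINFORCE (Williams, 1992) has $Z_i=R_i$, of norm one. With a leave-one-out baseline, $Z_i=R_i-S_i/(M-1)$ has norm at most two. The objective pass@$m$, that is $1-(1-t)^m$, is induced up to scale by $R_i$ times the fraction of $(m-1)$-subsets of the other answers that are entirely wrong. This is an average of conjunctions.

For the two remaining rules, let $S$ count the correct answers in some set $I$ of positions. For $t\in[0,1]$, the function $t^S=\prod_{l\in I}\big(t+(1-t)(1-R_l)\big)$ has norm at most one. Hence, for $b>0$,

$$
\Big\|\frac1{S+b}\Big\|_\wedge=\Big\|\int_0^1t^{S+b-1}\,dt\Big\|_\wedge\le\frac1b. \tag{6.1}
$$

The same holds for a count of wrong answers. Rejection sampling (Xiong et al., 2025) has rescaled weights $R_i/(S_i+1)$, so its norm is at most one.

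For GRPO (Shao et al., 2024), let $q$ be the fraction of correct answers. The weights are

$$
Z_i=\frac1M\sum_{l\ne i}(R_i-R_l)\,\varphi(q),\qquad\varphi(q)=\frac1{\sqrt{q(1-q)}+\varepsilon},\qquad\varepsilon\ge0,
$$

with $Z_i=0$ when all rewards agree. Start from the identity

$$
\frac1{\sqrt v+\varepsilon}=\frac2\pi\int_0^\infty\frac{t^2\,dt}{(t^2+\varepsilon^2)(t^2+v)}.
$$

Put $v=q(1-q)$ and $t^2=b(1+b)$, so that $t^2+v=(q+b)(1-q+b)$. Partial fractions give a positive measure $\mu$ such that

$$
\varphi(q)=\int_0^\infty\Big(\frac1{q+b}+\frac1{1-q+b}\Big)\mu(db),\qquad 0<q<1.
$$

When $R_i\ne R_l$, we have $q=(1+S)/M$ and $1-q=(1+S')/M$, where $S$ and $S'$ count the correct and wrong answers among the other $M-2$. By (6.1),

$$
\Big\|\varphi\Big(\frac{1+S}M\Big)\Big\|_\wedge\le2\int_0^\infty\frac{\mu(db)}{1/M+b}\le2\varphi(1/M).
$$

Therefore $\|Z_i\|_\wedge\le4\cdot\frac{M-1}M\varphi(1/M)$. This is four times the weight of a lone correct answer, so it is at most four after rescaling. The third part of the theorem follows.

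## 7 The majority rule

Let $k\equiv1\pmod 4$ and $M=2m+1\ge20k$. Take

$$
Z_i=R_i\cdot1_{S_i=m}.
$$

A correct answer is reinforced exactly when the others are tied. By (2.2), $Mh(t)$ is the probability that more than half of $M$ answers are correct. In particular, $h$ is increasing. Tang et al. (2025) study a related objective in order to improve voting at test time. Here we use it to improve the accuracy of a single answer. We will need the formula

$$
h'\Big(\frac{1+u}2\Big)=\frac2M\rho(u),
$$

where $\rho$ is the probability density on $[-1,1]$ proportional to $(1-u^2)^m$.

The model has parameters $\theta\in\mathbb R^d$ and guesses that the secret is $\hat w=\operatorname{sign}\theta$, with $\operatorname{sign}0=1$. It picks a part $j$ uniformly at random.

- If $j\ge2$, it claims the value $\hat w^{x_j}$.
- If $j=1$, it draws $\sigma\in\{\pm1\}$ with mean $\tanh(\theta_\ell/2)$ and claims the value $\sigma\prod_{j\ge2}\hat w^{x_j}$.

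As in automatic differentiation, the sign function has derivative zero. The score is then zero for $j\ge2$ and $\sigma e_\ell/(1+e^{\sigma\theta_\ell})$ for $j=1$. If $\hat w=w$, the model has accuracy at least $1-1/k$.

We claim that whenever $\hat w\ne w$ and $\|\theta\|_\infty\le1/M$, every coordinate $l$ drifts toward the secret:

$$
w_l\,\mathbb E[g_l]\ \ge\ \beta:=\frac{e^{-\Lambda}}{60\,dkM},\qquad
\Lambda:=\frac{\pi^2k^2}{8M}\Big(1-\frac{\pi^2k^2}{M^2}\Big)^{-1}. \tag{7.1}
$$

To prove this, condition on $\ell=l$, since other questions leave coordinate $l$ alone. For $j\ge2$, let $\epsilon_j=\hat w^{x_j}w^{x_j}$ record whether the model is right on part $j$. Because $\hat w\ne w$, these signs are independent and uniform. Let $\chi$ be their product. An answer to the first part is correct exactly when $\sigma w_l\chi=1$. So $p=(1+u)/2$, where

$$
u=\frac1k\Big(\alpha\chi+\sum_{j\ge2}\epsilon_j\Big),\qquad\alpha=w_l\tanh(\theta_l/2).
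$$

By (2.2),

$$
w_l\,\mathbb E[g_l]=\frac{\operatorname{sech}^2(\theta_l/2)}{2dkM}\;\mathbb E[\chi\rho(u)]. \tag{7.2}
$$

Let $\Phi$ be the characteristic function of $\rho$, so that $\pi\rho(u)=\int_0^\infty\Phi(\omega)\cos(\omega u)\,d\omega$. Put $v=\frac1k\sum_{j\ge2}\epsilon_j$. Then

$$
\chi\cos(\omega u)=\cos(\omega\alpha/k)\,\chi\cos(\omega v)-\sin(\omega\alpha/k)\sin(\omega v).
$$

The last term has mean zero. Also $\mathbb E[\chi e^{\mathrm i\omega v}]=(\mathrm i\sin(\omega/k))^{k-1}$, and four divides $k-1$. Hence

$$
\pi\,\mathbb E[\chi\rho(u)]=\int_0^\infty\Phi(\omega)\cos(\omega\alpha/k)\sin^{k-1}(\omega/k)\,d\omega. \tag{7.3}
$$

We use standard facts about the Bessel function $\mathcal J_\nu$ of order $\nu=M/2$ (Olver et al., 2010, §§10.9, 10.14, 10.21). It satisfies $|\mathcal J_\nu|\le1$ on the positive axis, its positive zeros $z_n$ all exceed $\nu$, and

$$
\Phi(\omega)=\Gamma(\nu+1)(2/\omega)^\nu\mathcal J_\nu(\omega)=\prod_{n\ge1}\big(1-\omega^2/z_n^2\big).
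$$

Comparing coefficients of $\omega^2$ gives $\sum_nz_n^{-2}=1/(2M+4)$. Since $\log(1-y)\ge-y/(1-y)$, we obtain

$$
\Phi(\omega)\ge\exp\Big(-\frac{\omega^2}{2M(1-\omega^2/\nu^2)}\Big)\qquad\text{for }0\le\omega<\nu .
$$

On $[0,\nu]$ the cosine in (7.3) is at least $1/2$, so the integrand is nonnegative there. On the subinterval $[\pi k/2-1,\pi k/2]$, the power of the sine is at least $1/2$ and $\Phi\ge e^{-\Lambda}$. The integral over $[0,\nu]$ is therefore at least $e^{-\Lambda}/4$.

For the tail, note that $M\ge100$ and $\Lambda\le M/300$. Stirling's bound $\Gamma(\nu+1)\le e\sqrt\nu\,(\nu/e)^\nu$ gives

$$
\int_\nu^\infty|\Phi|\le\Gamma(\nu+1)\Big(\frac2\nu\Big)^\nu\frac{\nu}{\nu-1}\le2\sqrt M\,e^{-0.15M}\le\frac{e^{-\Lambda}}8.
$$

Thus $\mathbb E[\chi\rho(u)]\ge e^{-\Lambda}/(8\pi)$, and (7.2) yields (7.1).

Now set $T=\lceil8\beta^{-2}\log(100d)\rceil$. This obeys the bound in the theorem, because $2\Lambda\le\pi^2k^2/(4M)+Ck^3/M^2$.

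Consider first Algorithm 1 without noise, started at $\theta=0$ with step size $1/(MT)$. For $T$ steps we have $\|\theta\|_\infty\le1/M$. If $\hat w\ne w$ at all times up to $T$, then (7.1) holds at every step, yet some coordinate ends with $w_l\theta_l\le0$. By the Azuma–Hoeffding inequality, this has probability at most $d\,e^{-\beta^2T/8}\le0.01$.

Once $\hat w=w$, the guess never changes. Indeed, a correct answer to the first part then has $\sigma=w_\ell$, so its score is a positive multiple of $w_\ell e_\ell$. Every other answer has zero score or zero weight.

With noise, the learner takes a single step on a batch of $T$ questions. It collects $T$ noisy updates at $\theta=0$ and outputs the model whose parameter is their sum. Unless $w$ is the all-ones vector, (7.1) applies to every update. Each coordinate of the sum is subgaussian with variance proxy $2T$, so all signs are right except with probability $d\,e^{-\beta^2T/4}\le0.01$. The average accuracy is at least $(1-1/k)(0.99-2^{-d})>2/3$. This completes the proof of the theorem.

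## 8 What does the rate tell us?

First, the degree of $h$ overstates what a group can do. Groups of size $k$ already realize every objective of degree $k$, yet this task needs groups of size about $k^2/\log k$.

The square root behind this gap appears on every task. On the ellipse $|z|+|1-z|=\cosh y$, the polynomial $G$ of Section 5 is at most $e^{My^2/2}$. Its $n$th Chebyshev coefficient is therefore at most $2\min_ye^{My^2/2-ny}=2e^{-n^2/(2M)}$. Conditioning on $r$ answers as before shows that $\mathbb E[g^{\otimes r}\mid x]$ is within $2Me^{-n^2/(2M)}$ of a polynomial of degree $n+r$ in the verifier's table of correct answers. The scale $n^2/M$ is known from the study of binomial mixtures (Vinayak et al., 2019). On our task, counting degrees in this way gives the exponent $k^2/M$. The contour argument supplies the remaining factor of $\pi^2/4$.

Second, the square is a cost of sampling answers independently, which is the assumption that gives the algorithm an objective in (2.2). Run the majority rule at $\theta=0$ with $M=k$, but draw exactly one answer for each part. If $\hat w\neq w$, parts $2,\dots,k$ are tied with probability at least $1/k$, and a tie forces $\chi=1$. The drift in (7.1) is then at least $1/(4dk^2)$, so polynomially many questions suffice. This change does not rescue the popular rules, because Section 6 never used independence.

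Finally, the task and the model in Section 7 were built for the purpose, the lower bounds rely on noisy updates and fresh questions, and our polynomial factors are crude. We do not claim that majority weights will improve any particular language model. The result does show that the choice among monotone objectives can decide whether a task is learned in polynomial time, even when half of all answers are correct. Here the rules behind the identity, the logarithm, and the arcsine all fail for the same reason, and an objective that is steep at $1/2$ attains the best possible exponent.
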